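\documentclass[11pt,oneside]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\TV}[1]{\lvert #1\rvert_{BV(\Omega)}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\proj}{proj}

\title{A short proof of the multiplier rule for constrained non-convex optimization problems in $BV(\Omega)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

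\begin{document}
\maketitle

\noindent{\bfseries Abstract.}
Natemeyer and Wachsmuth showed that local solutions of optimization problems in $BV(\Omega)$ with constant pointwise bounds admit Lagrange multipliers in $L^2(\Omega)$. We derive this theorem from a truncation and one application of the Hahn--Banach theorem, without solving any auxiliary problem. The argument also bounds the multipliers pointwise. Furthermore, we give a direct proof that limit points of their penalty scheme are stationary. For non-constant bounds, we obtain a sufficient condition for the existence of multipliers and a counterexample with an affine bound.

\medskip
\noindent{\bfseries Keywords.} Total variation, box constraints, Lagrange multipliers, truncation, exact penalization.

\section{Introduction}

Throughout, $\Omega\subset\R^n$ is a bounded open set whose boundary is Lipschitz. This note is concerned with the problem
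\begin{equation}\label{P}
\min_{u\in U_{ad}\cap BV(\Omega)} J(u):=f(u)+\TV{u},
\end{equation}
where $f:L^2(\Omega)\to\R$ is differentiable but need not be convex, and
\begin{equation}\label{Uad}
U_{ad}:=\{u\in L^2(\Omega):\ u_a\le u\le u_b\ \text{ a.e.\ in }\Omega\}
\end{equation}
with real numbers $u_a<u_b$. In $L^2(\Omega)$, the set $U_{ad}$ has empty interior and the total variation is nowhere continuous. The usual sum rule for subdifferentials therefore provides multipliers only in the dual of $BV(\Omega)\cap L^2(\Omega)$. Nevertheless, Natemeyer and Wachsmuth \cite{NW} established the following two results.
\begin{enumerate}[label=(\Alph*)]
\item\label{A} Every local solution of \eqref{P} satisfies an optimality system in which the multipliers of both bounds lie in $L^2(\Omega)$, see \cite[Theorem 4.3]{NW}.
\item\label{B} Limit points of a smoothing and penalty scheme satisfy the same system, see \cite[Theorems 3.12 and 3.16]{NW}.
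\end{enumerate}
Their proof of \ref{A} runs through the whole analysis of the scheme. It requires a two-parameter family of problems in $H^1(\Omega)$, a-priori bounds for solutions and multipliers, compactness in $BV(\Omega)$, a passage to the limit, and the identification of that limit.

Our main purpose is to prove \ref{A} without any of these steps. We linearize $f$ and continue the resulting objective outside $U_{ad}$ in such a way that truncation at $u_a$ and $u_b$ increases none of its terms. The local solution is then an unconstrained minimizer. The Hahn--Banach theorem provides a supporting linear functional, from which all multipliers can be read off, see Theorem \ref{thm:main}. We also show that \ref{B} needs no a-priori estimates.

Let us relate the argument to earlier work. Removing box constraints from total variation problems is a known device in image segmentation. Chan, Esedo\=glu and Nikolova \cite{CEN} use an exact penalty when the linear term has a bounded coefficient, and Berkels \cite{Berkels} modifies the data term. Lemma \ref{lem:free} is a variant of this device, and the link between exact penalties and multipliers is classical \cite{Burke}. An $L^2$ sum rule for the total variation and the indicator function of $U_{ad}$ could also be derived from a perturbation theorem of Brezis \cite[Proposition 2.17]{Brezis}, or from a decomposition of the proximal map in the manner of Yu \cite{Yu}. The first route rests on Yosida approximation and a limit process, the second on an auxiliary denoising problem and the coarea formula. Both need a further duality argument to reach the system in \ref{A}. Our pointwise bounds are of Lewy--Stampacchia type. Gigli and Mosconi \cite{GM} prove such bounds for convex submodular functionals under a continuity or interior point condition, with possibly different subgradients for the upper and the lower bound. We borrow their use of submodularity to treat non-constant bounds. None of these results is invoked in our proofs.

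The note is organized as follows. Section \ref{sec:prelim} collects notation and standard facts. Result \ref{A} is proved in Section \ref{sec:main}, and \ref{B} is proved independently in Section \ref{sec:scheme}. Section \ref{sec:nonconst} deals with non-constant bounds, a case left open in \cite{NW}.

\section{Preliminaries and Background}\label{sec:prelim}

The total variation of $v\in L^1(\Omega)$ is
\[
\TV{v}:=\sup\Big\{\int_\Omega v\Div\varphi\dx:\ \varphi\in C_c^\infty(\Omega)^n,\ |\varphi|\le1\Big\},
\]
with the Euclidean norm $|\cdot|$. It is finite exactly if $v\in BV(\Omega)$. In that case $\nabla v$ belongs to the space $\M:=\M(\Omega)^n$ of finite $\R^n$-valued Borel measures, and $\TV{v}=\|\nabla v\|_\M$. For $c\le d$ we write $\proj_{[c,d]}(v):=\max(c,\min(v,d))$.

\begin{proposition}\label{prop:BV}
The total variation has the following properties.
\begin{enumerate}[label=(\arabic*)]
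\item If $v_j\to v$ in $L^1(\Omega)$, then $\TV{v}\le\liminf_{j}\TV{v_j}$.
\item For $v\in BV(\Omega)$ there are $v_j\in C^\infty(\bar\Omega)$ with $v_j\to v$ in $L^1(\Omega)$ and $\TV{v_j}\to\TV{v}$.
\item For $v\in BV(\Omega)$ and real numbers $c\le d$, we have $\TV{\proj_{[c,d]}(v)}\le\TV{v}$.
\end{enumerate}
\end{proposition}
\begin{proof}
A supremum of continuous functionals is lower semicontinuous, which gives (1). For (2), see \cite[Theorem 10.1.2]{ABM}. The functions from (2) satisfy $|\nabla\proj_{[c,d]}(v_j)|\le|\nabla v_j|$ a.e.\ and $\proj_{[c,d]}(v_j)\to\proj_{[c,d]}(v)$ in $L^1(\Omega)$. Hence (3) follows from (1).
\end{proof}

\paragraph{Notation.}
We set $X:=BV(\Omega)\cap L^2(\Omega)$, equipped with the sum of the two norms, and abbreviate $P:=\proj_{[u_a,u_b]}$ and $x_+:=\max(x,0)$. The inner product of $L^2(\Omega)$ is $(\cdot,\cdot)$, and $\partial$ is the convex subdifferential. In particular, $\lambda\in\partial\|\cdot\|_\M(m)$ if and only if $\|\lambda\|_{\M^*}\le1$ and $\langle\lambda,m\rangle=\|m\|_\M$. As in \cite{NW}, $-\Div:\M^*\to X^*$ is the adjoint of $\nabla:X\to\M$. Thus $-\Div\lambda=\xi\in L^2(\Omega)$ means
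\[
\langle\lambda,\nabla v\rangle=(\xi,v)\qquad\forall v\in X.
\]

\subsection{Standing assumption}

We need only the following part of the hypotheses of \cite{NW}.

\begin{assumption}\label{ass}
The functional $f:L^2(\Omega)\to\R$ is continuously Fr\'echet differentiable. Except in Section \ref{sec:nonconst}, the bounds $u_a<u_b$ in \eqref{Uad} are real numbers.
\end{assumption}

\subsection{Linearization}

A function $\bar u\in U_{ad}\cap X$ is called locally optimal for \eqref{P} if it minimizes $J$ on the intersection of $U_{ad}$ with a neighborhood of $\bar u$ in $X$.

\begin{lemma}\label{lem:lin}
If $\bar u$ is locally optimal for \eqref{P}, then it minimizes $v\mapsto(\nabla f(\bar u),v)+\TV{v}$ on $U_{ad}\cap X$.
\end{lemma}
\begin{proof}
For $v\in U_{ad}\cap X$ and small $t>0$, convexity of $U_{ad}$ and of the total variation gives
\[
0\le J(\bar u+t(v-\bar u))-J(\bar u)\le f(\bar u+t(v-\bar u))-f(\bar u)+t\big(\TV{v}-\TV{\bar u}\big).
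\]
Divide by $t$ and let $t\searrow0$.
\end{proof}

\section{Optimality condition by truncation}\label{sec:main}

Let $\bar u$ be locally optimal for \eqref{P}. We split $\nabla f(\bar u)=\alpha-\beta$ with $\alpha:=(\nabla f(\bar u))_+$ and $\beta:=(-\nabla f(\bar u))_+$, and define
\begin{equation}\label{E}
E(v):=\TV{v}+\big(\alpha,(v-u_a)_+\big)+\big(\beta,(u_b-v)_+\big),\qquad v\in X.
\end{equation}
For this functional the constraints are redundant.

\begin{lemma}\label{lem:free}
The function $\bar u$ minimizes $E$ on the whole space $X$.
\end{lemma}
\begin{proof}
On $U_{ad}\cap X$, the functional $E$ differs from that of Lemma \ref{lem:lin} by a constant, so $\bar u$ minimizes $E$ there. For arbitrary $v\in X$, Proposition \ref{prop:BV}(3) and the definition of $P$ give
\[
\TV{Pv}\le\TV{v},\qquad 0\le Pv-u_a\le(v-u_a)_+,\qquad 0\le u_b-Pv\le(u_b-v)_+.
\]
Since $\alpha,\beta\ge0$, we conclude $E(\bar u)\le E(Pv)\le E(v)$.
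\end{proof}

We can already prove the main result.

\begin{theorem}\label{thm:main}
Let $\bar u$ be locally optimal for \eqref{P}. Then there are $\lambda^a,\lambda^b\in L^2(\Omega)$ and $\lambda^*\in\partial\|\cdot\|_\M(\nabla\bar u)\subset\M^*$ with $\Div\lambda^*\in L^2(\Omega)$ such that
\begin{gather}
-\Div\lambda^*-\lambda^a+\lambda^b=-\nabla f(\bar u),\label{stat}\\
\lambda^a\ge0,\qquad\lambda^b\ge0,\qquad(\lambda^a,u_a-\bar u)=0,\qquad(\lambda^b,\bar u-u_b)=0.\label{comp}
\end{gather}
In addition, $\lambda^a\le(\nabla f(\bar u))_+$ and $\lambda^b\le(-\nabla f(\bar u))_+$ a.e.\ in $\Omega$.
\end{theorem}
\begin{proof}
On $Y:=\M\times L^2(\Omega)\times L^2(\Omega)$ consider the non-negative sublinear functional
\[
p(m,y,z):=\|m\|_\M+(\alpha,y_+)+(\beta,z_+).
\]
Put $w:=(\nabla\bar u,\ \bar u-u_a,\ u_b-\bar u)$ and $Av:=(\nabla v,v,-v)$, so that $p(w+Av)=E(\bar u+v)$. Then
\[
t\,p(w)\le p(tw+Av)\qquad\forall t\in\R,\ v\in X.
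\]
For $t>0$ this follows from Lemma \ref{lem:free} by homogeneity, and for $t\le0$ from $p\ge0$. If $tw+Av=0$, the inequality for $\pm(t,v)$ shows $t\,p(w)=0$. Hence $tw+Av\mapsto t\,p(w)$ is a well-defined linear functional on a subspace of $Y$, dominated by $p$. By the Hahn--Banach theorem, it has a linear extension $\ell:Y\to\R$ with
\[
\ell\le p,\qquad \ell\circ A=0,\qquad \ell(w)=p(w).
\]
As $p$ is bounded by a multiple of the norm of $Y$, the functional $\ell$ is continuous. We may therefore write
\[
\ell(m,y,z)=\langle\lambda^*,m\rangle+(\alpha-\lambda^a,y)+(\beta-\lambda^b,z)
\]
with $\lambda^*\in\M^*$ and $\lambda^a,\lambda^b\in L^2(\Omega)$. It remains to spell out the three properties of $\ell$.

First, evaluating $\ell\le p$ at $(m,0,0)$, $(0,\pm y,0)$ and $(0,0,\pm y)$ with $y\ge0$ gives
\[
\|\lambda^*\|_{\M^*}\le1,\qquad0\le\lambda^a\le\alpha,\qquad0\le\lambda^b\le\beta.
\]
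Second, $\ell\circ A=0$ reads
\[
\langle\lambda^*,\nabla v\rangle+(\alpha-\beta-\lambda^a+\lambda^b,v)=0\qquad\forall v\in X,
\]
which is \eqref{stat} and shows $\Div\lambda^*\in L^2(\Omega)$. Third, since $\bar u\in U_{ad}$,
\[
0=p(w)-\ell(w)=\big[\|\nabla\bar u\|_\M-\langle\lambda^*,\nabla\bar u\rangle\big]+(\lambda^a,\bar u-u_a)+(\lambda^b,u_b-\bar u).
\]
The three summands are non-negative, so each of them vanishes. This yields $\lambda^*\in\partial\|\cdot\|_\M(\nabla\bar u)$ and \eqref{comp}.
\end{proof}

Theorem \ref{thm:main} contains \cite[Theorem 4.3]{NW}. (There, the right-hand side of \eqref{stat} is misprinted as $\nabla f(\bar u)$. The proof given there yields the sign above.) The pointwise bounds are additional. They show that $\lambda^a$, $\lambda^b$ and $\Div\lambda^*$ belong to $L^q(\Omega)$, $2\le q\le\infty$, whenever $\nabla f(\bar u)$ does.

\section{Regularization scheme}\label{sec:scheme}

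We turn to \ref{B}. For $\epsilon,\rho>0$, the scheme of \cite{NW} uses the functions
\[
\psi_\epsilon(t):=\sqrt{\epsilon+|t|^2}+\epsilon|t|^2,\qquad
{\max}_\rho(x):=\begin{cases}x_+&\text{if }|x|\ge\frac1{2\rho},\\[2pt] \frac\rho2\big(x+\frac1{2\rho}\big)^2&\text{otherwise.}\end{cases}
\]
The first is convex on $\R^n$ with $|t|\le\psi_\epsilon(t)\le|t|+\sqrt\epsilon+\epsilon|t|^2$. The second satisfies ${\max}_\rho(x)\ge x_+$ and vanishes for $x\le-\frac1{2\rho}$. Given $\epsilon_k\searrow0$, $\rho_k\to\infty$ and $g_k\in L^2(\Omega)$, let $u_k\in H^1(\Omega)$ solve
\begin{equation}\label{scheme}
\int_\Omega\psi_{\epsilon_k}'(\nabla u_k)\cdot\nabla v\dx=(g_k+\lambda_k^a-\lambda_k^b,v)\qquad\forall v\in H^1(\Omega),
\end{equation}
where $\lambda_k^a:={\max}_{\rho_k}(\rho_k(u_a-u_k))$ and $\lambda_k^b:={\max}_{\rho_k}(\rho_k(u_k-u_b))$. The iterates of \cite[Algorithm 3.3]{NW} correspond to $g_k=-\nabla f(u_k)$.

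The next statement is \cite[Theorem 3.12]{NW}. We keep the convexity argument used there for the subgradient inequality. Complementarity, however, follows from signs alone, and the vector field $\mu^*$ is simply a restriction of $\lambda^*$.

\begin{theorem}\label{thm:limit}
Suppose $u_k\to u^*$, $g_k\rightharpoonup g$, $\lambda_k^a\rightharpoonup\lambda^a$ and $\lambda_k^b\rightharpoonup\lambda^b$ in $L^2(\Omega)$. Then $u^*\in U_{ad}\cap X$, the conditions \eqref{comp} hold with $u^*$ in place of $\bar u$, and
\[
\xi:=g+\lambda^a-\lambda^b\in\partial(\TV{\cdot})(u^*).
\]
Moreover, there are $\lambda^*\in\partial\|\cdot\|_\M(\nabla u^*)$ with $-\Div\lambda^*=\xi$, and $\mu^*\in L^\infty(\Omega)^n$ with $-\Div\mu^*=\xi$ in the sense of distributions.
\end{theorem}
\begin{proof}
The properties of ${\max}_\rho$ give
\[
0\le(u_k-u_b)_+\le\rho_k^{-1}\lambda_k^b,\qquad\big(\lambda_k^b,\ u_k-u_b+\tfrac12\rho_k^{-2}\big)\ge0.
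\]
Weakly convergent sequences are bounded, so in the limit we find $u^*\le u_b$ and $(\lambda^b,u^*-u_b)\ge0$. Since $\lambda^b\ge0$ as a weak limit of non-negative functions, this product is zero. The lower bound is treated in the same way.

Testing \eqref{scheme} with $v-u_k$ and using the convexity of $\psi_{\epsilon_k}$, we get
\[
\TV{u_k}+(g_k+\lambda_k^a-\lambda_k^b,v-u_k)\le\int_\Omega\psi_{\epsilon_k}(\nabla v)\dx\qquad\forall v\in H^1(\Omega).
\]
By Proposition \ref{prop:BV}(1), it follows that $u^*\in X$ and
\begin{equation}\label{subgrad}
\TV{u^*}+(\xi,v-u^*)\le\TV{v}
\end{equation}
for all $v\in H^1(\Omega)$. For $v\in X$, take $(v_j)$ from Proposition \ref{prop:BV}(2). The functions $\proj_{[-N,N]}(v_j)$ lie in $H^1(\Omega)$, have total variation at most $\TV{v_j}$, and converge to $\proj_{[-N,N]}(v)$ in $L^2(\Omega)$. Inserting them and letting first $j\to\infty$ and then $N\to\infty$ proves \eqref{subgrad} for all $v\in X$.

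Replacing $v$ in \eqref{subgrad} by $u^*\pm v$ and by $0$ shows $|(\xi,v)|\le\|\nabla v\|_\M$ on $X$ and $(\xi,u^*)=\|\nabla u^*\|_\M$. Thus $\nabla v\mapsto(\xi,v)$ is well defined on $\nabla X\subset\M$ with norm at most one, and any norm-preserving extension $\lambda^*\in\M^*$ has the required properties. The restriction of $\lambda^*$ to $L^1(\Omega)^n\subset\M$ is represented by some $\mu^*\in L^\infty(\Omega)^n$, and $\int_\Omega\mu^*\cdot\nabla v\dx=(\xi,v)$ for all $v\in C_c^\infty(\Omega)$.
\end{proof}

For the iterates of the algorithm, we recover \cite[Theorem 3.16]{NW}.

\begin{corollary}
Let $u_k$ solve \eqref{scheme} with $g_k=-\nabla f(u_k)$. If $u_k\to u^*$, $\lambda_k^a\rightharpoonup\lambda^a$ and $\lambda_k^b\rightharpoonup\lambda^b$ in $L^2(\Omega)$ along a subsequence, then the conclusions of Theorem \ref{thm:limit} hold with $g=-\nabla f(u^*)$.
\end{corollary}
\begin{proof}
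By Assumption \ref{ass}, $g_k\to-\nabla f(u^*)$ along this subsequence.
\end{proof}

\section{Non-constant constraints}\label{sec:nonconst}

In Section \ref{sec:main}, constancy of the bounds entered only through the inequality $\TV{Pv}\le\TV{v}$. A controlled violation of this inequality can be absorbed by enlarging $\alpha$ and $\beta$.

\begin{theorem}\label{thm:nonconst}
Let $u_a,u_b\in X$ with $u_a\le u_b$. Suppose there is a non-negative $\kappa\in L^2(\Omega)$ such that
\begin{equation}\label{kappa}
\TV{u_a}\le\TV{u_a-\varphi}+(\kappa,\varphi),\qquad\TV{u_b}\le\TV{u_b+\varphi}+(\kappa,\varphi)
\end{equation}
for all non-negative $\varphi\in X$. Then Theorem \ref{thm:main} remains true, with the pointwise bounds replaced by $\lambda^a\le(\nabla f(\bar u))_++\kappa$ and $\lambda^b\le(-\nabla f(\bar u))_++\kappa$.
\end{theorem}
\begin{proof}
We use submodularity as in the proof of \cite[Theorem 2.4]{GM}. For $v,\tilde v\in BV(\Omega)$ we have
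\[
\TV{\min(v,\tilde v)}+\TV{\max(v,\tilde v)}\le\TV{v}+\TV{\tilde v}.
\]
Indeed, equality holds for smooth functions, and Proposition \ref{prop:BV}(1)--(2) gives the general case. Let $v\in X$ and $v':=\min(v,u_b)$. We apply this inequality to the pairs $v,u_b$ and $v',u_a$, and \eqref{kappa} to $\varphi=(v-u_b)_+$ and $\varphi=(u_a-v')_+=(u_a-v)_+$, respectively. The result is
\[
\TV{v'}\le\TV{v}+\big(\kappa,(v-u_b)_+\big),\qquad\TV{Pv}\le\TV{v'}+\big(\kappa,(u_a-v)_+\big).
\]
Now define $E$ by \eqref{E} with $\alpha:=(\nabla f(\bar u))_++\kappa$ and $\beta:=(-\nabla f(\bar u))_++\kappa$. Then
\[
E(v)-E(Pv)=\TV{v}-\TV{Pv}+\big(\alpha,(v-u_b)_+\big)+\big(\beta,(u_a-v)_+\big)\ge0.
\]
We still have $\alpha-\beta=\nabla f(\bar u)$, and Lemma \ref{lem:lin} holds for any convex $U_{ad}$. Hence $\bar u$ minimizes $E$ on $X$, and the proof of Theorem \ref{thm:main} applies unchanged.
\end{proof}

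Condition \eqref{kappa} holds with $\kappa=\max(|\xi_a|,|\xi_b|)$ if the total variation has subgradients $\xi_a,\xi_b\in L^2(\Omega)$ at $u_a$ and $u_b$. It cannot be replaced by smoothness of the bounds.

\begin{example}
Let $\Omega=(0,2)$, $u_a=-1$, $u_b(x)=x$ and $\bar u(x)=\min(x,1)$. Define
\[
f(u):=\tfrac12\|u-\bar u-1\|_{L^2(\Omega)}^2=\tfrac12\|u-\bar u\|_{L^2(\Omega)}^2-\int_\Omega u\dx+\text{const}.
\]
Every $v\in U_{ad}\cap X$ has essential infimum at most $0$, so $v\le\TV{v}$ a.e. Using $v\le x$ on $(0,1)$ and this bound on $(1,2)$, we get $\int_\Omega v\dx\le\frac12+\TV{v}$, with equality for $v=\bar u$. Therefore $\bar u$ is the global solution of \eqref{P}.

If multipliers as in Theorem \ref{thm:main} existed, then $\xi:=-\Div\lambda^*\in L^2(\Omega)$ would be a subgradient of the total variation at $\bar u$. For $s\in(0,1)$, the function $v_s:=\max(\bar u,s)$ has total variation $1-s$. Consequently,
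\[
s=\TV{\bar u}-\TV{v_s}\le(\xi,\bar u-v_s)\le\|\xi\|_{L^2(\Omega)}\,s^{3/2},
\]
which is false for small $s$.
\end{example}

\end{document}
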